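# A Few-Shot Separation between Non-Convex and Convex Meta-Learning: Reptile Learns a Subspace from One Example per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Saunshi, Zhang, Khodak and Arora (2020) proved that Reptile on a two-layer linear network lowers the sample complexity of a new task from $\Omega(d)$ to $O(1)$. Their theorem concerns a one-dimensional task subspace and requires the exact population loss of every training task. We prove the separation when each training task supplies only $m$ noisy examples, even for $m=1$, and when the tasks span a $k$-dimensional subspace. Reptile fits these examples exactly, with no validation split, regularizer or rank constraint. For well-conditioned centered task distributions, $m\le k$ and a large enough initialization scale, $d^{O(1+k/m)}\mathrm{poly}(1/\epsilon)$ training tasks suffice. Fine-tuning both layers then solves a new task from $O(k/\epsilon)$ examples, for every $\epsilon$ that is not exponentially small. Asymptotically, the risk matches that of least squares on the true subspace, including the leading constant. The proof shows that fitting the noise enlarges the first layer in every direction, but that the task directions grow with a larger exponent.

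## 1 Introduction

Initialization-based meta-learning uses many small training tasks to find a starting point for gradient descent on a new task (Finn et al., 2017). Reptile (Nichol et al., 2018) is among the simplest such methods. It trains on one task, moves the initialization a little towards the result, and repeats.

Saunshi et al. (2020) showed that non-convexity can be essential to its success. On two regression tasks $\pm w_*\in\mathbb R^d$, a linear model needs $\Omega(d/\epsilon)$ new examples from any initialization, while a two-layer linear network trained by Reptile needs $O(1/\epsilon)$. Their analysis gives Reptile infinitely many examples per training task. They list finite training samples and higher-dimensional subspaces as open problems.

Few-shot training is far from the population setting. With population losses, the first layer never moves outside the task subspace. With $m\ll d$ noisy examples, the inner loop memorizes the labels, and its early updates lie almost entirely outside that subspace. These updates do not cancel across tasks. We show that the separation survives nonetheless. Our contributions are as follows.

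- We prove that Reptile reaches new-task sample complexity $O(k/\epsilon)$ from finitely many training tasks with as little as **one noisy example each**. The number of tasks is polynomial in $d$, with an absolute exponent, when $m=\Theta(k)$. This covers the instance of Saunshi et al. with $m=1$.
- At test time we train **both layers** by early-stopped gradient flow, in place of ridge regression on frozen features. The convex lower bound applies to the same algorithm, so the two sides of the separation differ only in the parametrization.
- We identify what is learned. For small $m$, the Gram matrix of the first layer is proportional, up to constant factors, to the task covariance plus a multiple of the identity that absorbs the noise.
- We show that the exponent $k/m$ is unavoidable for the averaged Reptile dynamics.

**Paper organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 state the two sides of the separation. Section 6 outlines the argument and Section 7 discusses tightness. Complete proofs are in the appendix.

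## 2 Related Work

The closest result is Theorem 5.1 of Saunshi et al. (2020), described above. Later analyses of model-agnostic methods treat $k$-dimensional subspaces under other restrictions. Collins et al. (2022b) study FedAvg, a close relative of Reptile, with population gradients and width exactly $k$. Collins et al. (2022a) give finite-sample guarantees for ANIL and its first-order version. They need width $k$, an initialization partly aligned with the subspace, separate inner and outer samples, and at least order $k^2$ examples per task. Yüksel et al. (2024) allow a wide network and few examples for first-order ANIL, but use a sample split, isotropic tasks and infinitely many tasks per update. We know of no earlier subspace-learning guarantee for Reptile with finitely many examples per training task.

Saunshi et al. (2021) show that the representation learning objective without a split has near-minimizers with $\Omega(d)$ new-task sample complexity. They note that success without a split must come from regularization, a rank constraint or the bias of the algorithm. Our theorem establishes such a bias for Reptile. Estimators designed for the shared-subspace model need far fewer tasks than we do (Tripuraneni et al., 2021; Cai et al., 2026), and we do not improve their rates.

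Several of our tools are borrowed. Comparing training with a frozen-feature flow is the idea of lazy training (Chizat et al., 2019), and our path-length bound is of the kind in Oymak and Soltanolkotabi (2019). We also use Gaussian integration by parts (Stein, 1981), the ODE method (Benaïm, 1999) and a drift argument in the style of Hajek (1982). The spectrum that Reptile finds, a few spikes above a flat bulk, is familiar from benign overfitting (Bartlett et al., 2020).

## 3 Meta-Learning Setup

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. A sample is $S=(X,y)$, with one input in each row of $X$.

### 3.2 Task distribution and excess risk

The task $\rho_\theta$ generates
$$x\sim\mathcal N(0,I_d),\qquad y=\theta^\top x+\xi,\qquad \xi\sim\mathcal N(0,r^2),$$
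with $\xi$ independent of $x$. Tasks are drawn from a distribution $\mu$ with $\mathbb E\theta=0$ and $\|\theta\|\le r$. As in Saunshi et al. (2020), one parameter $r$ sets the scale of both signal and noise. If an algorithm outputs the predictor $x\mapsto\beta(S)^\top x$, its excess risk is
$$\mathcal E_n(\mathtt{Alg},\mu)=\mathbb E_{\theta\sim\mu}\,\mathbb E_{S\sim\rho_\theta^n}\|\beta(S)-\theta\|^2 .$$
Its sample complexity $n_\epsilon(\mathtt{Alg},\mu)$ is the least $n$ with $\mathcal E_n\le\epsilon$.

### 3.3 Meta-learning a subspace from few examples

Let $\Gamma=\mathbb E\theta\theta^\top$ have nonzero eigenvalues $\gamma_1\ge\dots\ge\gamma_k$ and range $U$, and let $V=U^\perp$. The meta-learner sees independent samples $S_1,\dots,S_T$. Each consists of $m$ examples from a fresh task. Our bounds involve
$$k_*=\frac{r^2+m\gamma_1}{\gamma_k}\ \ge\ k+m,\qquad N=d^{\,k_*/m}.$$

We call $\mu$ *well-conditioned* if $\gamma_1,\gamma_k=\Theta(r^2/k)$. Then $k_*=\Theta(k+m)$ and $N=d^{\Theta(1+k/m)}$.

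We call $\mu$ *sign-symmetric* if it is invariant under flipping individual coordinates in some eigenbasis of $\Gamma$. The uniform distribution on the sphere of radius $r$ in $U$ has both properties. For $k=1$ this is the instance of Saunshi et al., and $m=1$ then gives $k_*=2$ and $N=d^2$.

## 4 Convex Meta-Learning Lower Bound

The lower bound of Saunshi et al. (2020) extends to our setting by their argument. We record it for comparison.

**Proposition 4.1.** *Train the linear model $x\mapsto\beta^\top x$ from any meta-learned initialization, by gradient descent or gradient flow, for any fixed duration and with any ridge parameter $\lambda\ge0$. Then*
$$\mathcal E_n\ge\Big(\frac1{\operatorname{tr}\Gamma}+\frac n{dr^2}\Big)^{-1}.$$
*In particular, $n_\epsilon\ge dr^2/(2\epsilon)$ for $\epsilon\le\operatorname{tr}\Gamma/2$.*

## 5 Non-Convex Meta-Learning Upper Bound

The model is now $x\mapsto w^\top Ax$ with $A\in\mathbb R^{d\times d}$ and $w\in\mathbb R^d$. Its empirical loss is $\ell_S(A,w)=\|y-XA^\top w\|^2/(2|S|)$.

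### 5.1 Within-task and meta-learning algorithms

$\mathtt{GF}^{t}(S;(A,w))$ – **Gradient flow on both layers.** Start at $(A,w)$ and follow the gradient flow of $\ell_S$ for time $t\in(0,\infty]$.

$\mathtt{Reptile}(S_{1:T})$ – **Few-shot Reptile.** Start at $(A_0,w_0)=(\kappa I_d,0)$, iterate
$$(A_{i+1},w_{i+1})=(1-\tau)(A_i,w_i)+\tau\,\mathtt{GF}^{\infty}(S_{i+1};(A_i,w_i)),$$
and return $A_T$.

This is the meta-learner of Saunshi et al. with empirical losses in place of population losses. As in their work, a new task is started from $(A_T,0)$.

### 5.2 Upper bounds

**Theorem 5.1.** *There are absolute constants $C_0,C_1,C_2,C,c>0$ for which the following holds. Let $m\ge1$, $d\ge C_0k_*$ and $\eta,\delta\in(0,1)$. Assume one of:*

1. *$\mu$ is sign-symmetric and $\kappa^4\ge C_0k_*r^2$;*
2. *$\kappa^4\ge(N/\eta)^{C_2}r^2$.*

*Run Reptile with*
$$T\ge\Big(\frac{N\kappa^2}{r\eta\delta}\Big)^{C_2},\qquad \tau=\frac{t_*}T,\qquad t_*=\frac{d^2\kappa^4}{mr^2}\Big(d^{\,C_1r^2/(m\gamma_k)}-1\Big).$$
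*With probability at least $1-\delta-Te^{-cd}$, its output has the following property. For every $n\ge3k$ with $k_*\log(n/k)\le c\min\{n,d\}$, there is a deterministic time $t_0$ such that*
$$\mathcal E_n\big(\mathtt{GF}^{t_0}(\cdot\,;(A_T,0)),\mu\big)\le r^2\left(\sqrt{\frac k{n-k-1}}+\frac{Ck_*\log(n/k)}{\sqrt{n\min\{n,d\}}}+\eta\right)^2 .$$
*The same bound holds for each individual task $\theta\in U$ with $\|\theta\|\le r$.*

**Corollary 5.2.** *Let $\mu$ be well-conditioned, let $1\le m\le k$, and let $d/k$ exceed a large constant. For $e^{-\sqrt{d/k}}\le\epsilon/r^2\le1/2$, apply Theorem 5.1 with $\eta=\sqrt\epsilon/(2r)$. On its success event,*
$$\min_{t_0}\ n_\epsilon\big(\mathtt{GF}^{t_0}(\cdot\,;(A_T,0)),\mu\big)=O(kr^2/\epsilon).$$
*With the smallest permitted $\kappa$, it suffices to take $T=d^{O(1+k/m)}\mathrm{poly}(r^2/\epsilon,1/\delta)$.*

Together with Proposition 4.1, this gives a separation by a factor of order $d/k$. On the instance $\pm w_*$, any $\kappa^2\ge Cr$ and polynomially many one-example tasks give the $O(r^2/\epsilon)$ guarantee that previously required population losses.

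**Remark.** Our result has restrictions that the population theorem for $k=1$ does not.

- The scale $\kappa$ is bounded below. In case 1 the bound does not depend on $d$.
- The dimension must be large. The term $Te^{-cd}$ accounts for atypical training samples and is negligible when $\log T\ll d$.
- The target $\epsilon$ cannot be exponentially small.

We can also describe the learned initialization.

**Theorem 5.3.** *On the event of Theorem 5.1, $\|A_T^\top A_T-\bar G\|\le\eta g_0$ for a deterministic matrix $\bar G$. In an eigenbasis of $\Gamma$, it has the form $\bar G=\operatorname{diag}(g_1,\dots,g_k,g_0,\dots,g_0)$, where $g_0\ge\kappa^2$ and*
$$\frac{c\,d\gamma_j}{r^2+m\gamma_1}\le\frac{g_j}{g_0}\le\frac{4d\gamma_j}{r^2}\qquad(1\le j\le k).$$

When $m\gamma_1\le r^2$, which always holds for $m=1$, the matrix $\bar G$ is therefore proportional to $\Gamma+(r^2/d)I$ up to constant factors.

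## 6 Proof Sketch

### 6.1 Reptile sketch

Take $r=1$ and $\Gamma$ diagonal. Let $z_j\in\mathbb R^m$ be the $j$th column of $X$.

**Step 1: the average update.** In the inner loop, the head does almost all of the fitting. The first layer moves slightly, and this movement has nonzero mean. The resulting *mean dynamics* keeps $G=A^\top A$ diagonal, with
$$\frac{d}{dt}\log g_j\approx M_j:=\mathbb E\big(z_j^\top K^{-1}y\big)^2,\qquad K=XGX^\top .$$
Here $-M_j$ is the derivative in $g_j$ of $\mathbb E\,y^\top K^{-1}y$, the mean squared distance that the head travels. This agrees with the view of Nichol et al. (2018) that Reptile reduces the distance to each task's solution set.

**Step 2: competition between directions.** Integration by parts gives the exact identity
$$M_j=\bar M+\gamma_jp_j-g_jq_j,\qquad p_j,q_j\ge0 .$$
The term $\bar M$ is common to all directions. The second term favors task directions and the third limits their growth. The second dominates until $g_j/g_0$ is of order $d\gamma_j/(1+m\gamma_1)$. A maximum principle keeps this ratio below $4d\gamma_j$, so strong directions cannot stall weak ones.

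**Step 3: finitely many tasks.** The head has a restoring drift towards zero. The Lipschitz constant of the first-layer drift integrates to $O(\log N)$ over the whole run. Sampling errors are therefore amplified by only $N^{O(1)}$.

**Step 4: the new task.** Directions in $U$ now train at least $cd/k_*$ times faster than those in $V$. Early stopping lets the former reach least squares before the latter fit much noise.

### 6.2 Why the trajectory matters

Every invertible first layer can fit every training sample exactly, so the loss after adaptation does not distinguish $A_T$ from $\kappa I$. Moreover, all singular values grow during meta-training. The subspace is visible only in their relative growth rates.

## 7 Tightness of the Bounds

Least squares with knowledge of $U$ has excess risk exactly $r^2k/(n-k-1)$. For well-conditioned $\mu$ and $m\le k$, the bound of Theorem 5.1 is within a factor $1+o(1)$ of this value whenever $n/k\to\infty$, $k\log^2(n/k)=o(d)$ and $\eta^2=o(k/n)$.

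The exponent $k/m$ in the number of tasks reflects the dynamics itself.

**Theorem 7.1.** *Let $d\ge C_0k_*$ and $\kappa^4\ge C_0k_*r^2$. The mean dynamics, defined in Theorem C.4, satisfies for all $t\ge0$ and $1\le j\le k$*
$$\frac{g_j(t)}{g_0(t)}\le\Big(1+\frac{mr^2t}{d^2\kappa^4}\Big)^{Cm\gamma_j/r^2}.$$

For well-conditioned tasks with $m\le k$, amplification by a fixed power of $d$ thus takes time $t=\tau T\ge d^{\Omega(k/m)}$. This concerns the averaged dynamics and does not rule out faster learning with large $\tau$.

## 8 Conclusions and Future Work

The advantage of non-convex meta-learning does not depend on solving the training tasks accurately. Reptile obtains it while memorizing one noisy label per task. Three questions remain open.

- **Small initialization.** Is a lower bound on $\kappa$ necessary in the few-shot setting?
- **Large outer steps.** Can a constant $\tau$ avoid the exponent $k/m$?
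- **Other distributions.** Our proof uses Gaussian inputs and centered tasks. How far can these assumptions be relaxed?

## A Appendix Overview

Appendix B proves the convex lower bound. Appendix C proves the non-convex results.

- C.1 fixes conventions and collects Gaussian estimates.
- C.2 analyzes the inner loop, the mean dynamics and the random iterates.
- C.3 analyzes fine-tuning.
- C.4 deduces the results of Sections 5 and 7.

## B Convex proofs

**Proof of Proposition 4.1.** Let $\hat\Sigma=X^\top X/n$ have eigenvalues $s_i$. Each of the algorithms returns $\varphi_0(\hat\Sigma)\beta_0+\varphi(\hat\Sigma)X^\top y/n$ for scalar functions $\varphi_0,\varphi$. Its error is
$$\varphi_0(\hat\Sigma)\beta_0-(I-\varphi(\hat\Sigma)\hat\Sigma)\theta+\varphi(\hat\Sigma)X^\top\xi/n .$$
The cross terms in the squared norm have mean zero, since $\theta$ and $\xi$ are centered and independent. Drop the first term and use the rotation invariance of $X$ to get
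$$\mathcal E_n\ge\mathbb E\sum_{i=1}^d\Big[\frac{\operatorname{tr}\Gamma}d(1-s_i\varphi(s_i))^2+\frac{r^2}ns_i\varphi(s_i)^2\Big]\ge\mathbb E\sum_{i=1}^d\Big(\frac d{\operatorname{tr}\Gamma}+\frac{ns_i}{r^2}\Big)^{-1}.$$
The second inequality minimizes over each $\varphi(s_i)$. Jensen's inequality and $\mathbb E\sum_is_i=d$ finish the proof. ∎

## C Non-convex proofs

### C.1 Preliminaries

Dividing labels by $r$ and weights by $\sqrt r$ changes only the speed of gradient flow, so we set $r=1$. The algorithms commute with orthogonal changes of basis, so we take $\Gamma$ diagonal, using the basis of sign symmetry in case 1. Put $\gamma_j=0$ for $j>k$, and
$$v=1+m\gamma_1=k_*\gamma_k .$$
The generic constants $c,C$ do not depend on $C_0$, which we take sufficiently large.

For a training sample $y=X\theta+\xi\in\mathbb R^m$, let $z_j$ be the columns of $X$, and define
$$\nu=1+\|y\|,\qquad Y=\mathbb E[yy^\top\mid X]=I+X\Gamma X^\top,$$
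$$\mathcal G=\big\{\sqrt d/2\le\sigma_{\min}(X)\le\|X\|\le2\sqrt d,\ \ \|\xi\|\le\sqrt d\big\}.$$
The event $\mathcal G$ does not involve $\theta$, and $\nu\le4\sqrt d$ on it.

We use three standard facts. In the first two, the matrix is $p\times q$ standard Gaussian with $p\le q$.

- Its singular values lie in $\sqrt q\pm(\sqrt p+t)$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- For $p\ge2$ and $t\ge1$, $\Pr[\sigma_{\min}^{-1}\ge te\sqrt q/(q-p+1)]\le t^{-(q-p+1)}$ (Halko et al., 2011, Proposition A.3). For $p=1$ we apply this after adding a row.
- $\mathbb E\|X\Gamma^{1/2}\|\le\sqrt{\operatorname{tr}\Gamma}+\sqrt{m\gamma_1}$ (Halko et al., 2011, Proposition 10.1).

With Gaussian concentration, these give $\Pr(\mathcal G^c)\le e^{-cd}$. They also show that, for any fixed matrix $B\ne0$, each of
$$\frac{\|X\|^2}d,\quad\frac d{\sigma_{\min}(X)^2},\quad\frac{\|Y\|}v,\quad\frac{\operatorname{tr}Y}m,\quad\frac{\nu^2}m,\quad\frac{\|BX^\top\|_F^2}{m\|B\|_F^2}\tag{1}$$
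has $L^{32}$ norm at most $C$. Expectations of products are bounded below by means of (1) and Hölder's inequality, without further comment.

Let $\tilde\mu$ be the law of $\theta$ after independent uniform sign flips of its coordinates. Write $\tilde{\mathbb E}$ for expectation when tasks come from $\tilde\mu$. This distribution has mean zero and covariance $\Gamma$, and (1) holds for it. In case 1 it equals $\mu$.

### C.2 Theorems and lemmas for Reptile

In the next two lemmas we assume
$$a^4\ge C_0k_*,\qquad\sigma_{\min}(A)\ge a/2,$$
and write $b=da^2$, $J=AX^\top$, $K=J^\top J$ and $P=K^{-1}$. On $\mathcal G$ we have $\sigma_{\min}(J)\ge\sqrt b/4$ and $\omega:=d\nu^2/b^2\le16/a^4$. Define $\|w\|_J=\sqrt b\|w\|+\|J^\top w\|$.

**Lemma C.1 (inner loop).** *On $\mathcal G$, if $\|w\|_J\le1$, gradient flow from $(A,w)$ converges to a point $(A+\Xi X,\,w+\Delta)$. Put $u^0(t)=e^{-Kt}(y-J^\top w)$ and*
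$$\Delta^0=JP(y-J^\top w),\qquad\Xi^0=\int_0^\infty\Big(w+J\int_0^tu^0\Big)u^0(t)^\top dt .$$
*Let $\Delta^1=\Delta-\Delta^0$ and $\Xi^1=\Xi-\Xi^0$. As functions of $(J,w)$ for a fixed sample, these satisfy*
$$\|\Delta\|\le\frac{C\nu}{\sqrt b},\quad\|\Xi\|_F\le\frac{C\nu^2}{b^{3/2}},\quad\|\Delta^1\|\le\frac{C\omega\nu}{\sqrt b},\quad\|\Xi^1\|_F\le\frac{C\omega\nu^2}{b^{3/2}},\tag{2}$$
$$\|\Xi(J,w)-\Xi(J,0)\|_F\le\frac{C\nu\|w\|_J}{b^{3/2}},\qquad\|\Delta^1(J,w)-\Delta^1(J,0)\|\le\frac{C\omega\|w\|_J}{\sqrt b},\tag{3}$$
$$\|D_J\Xi^1(J,0)[H]\|_F\le\frac{C\omega\nu^2}{b^2}\|H\|_F\quad\text{for all }H.\tag{4}$$

*Proof.* Let $W=XX^\top$. For complex parameters $(J',w',s)$, consider the system
$$\dot w=J(t)u,\qquad\dot\Xi=wu^\top,\qquad J(t)=J'+s\,\Xi W,\qquad u=y-J(t)^\top w,$$
with $w(0)=w'$ and $\Xi(0)=0$. Transposes are taken without conjugation. At $(J,w,1)$ this is the gradient flow, up to a rescaling of time. At $(J,w,0)$ it yields $\Delta^0$ and $\Xi^0$.

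Restrict the parameters to the domain
$$\|J'-J\|<\sqrt b/80,\qquad\|w'\|_J<2\nu,\qquad|s|<c_1/\omega,$$
where $c_1$ is a small constant. For large $C_0$ we have $c_1/\omega\ge2$. On this domain $\|u(0)\|\le3\nu$, and
$$\dot u=-\big(J(t)^\top J(t)+s(w^\top w)W\big)u .$$

Consider the initial time interval on which
$$\|J(t)-J\|\le\sqrt b/40,\qquad|s|\,\|w\|^2\|W\|\le b/80 .\tag{5}$$
The first condition gives $\|J(t)-J\|\,\|u\|\le\|Ju\|/10$, and hence $\operatorname{Re}u^*J(t)^\top J(t)u\ge0.79\|Ju\|^2$. By the second, the term with $W$ contributes at most $0.2\|Ju\|^2$. Therefore
$$\frac d{dt}\|u\|\le-\frac{\|Ju\|^2}{2\|u\|}\le-\frac{\sqrt b}8\|Ju\|\le-\frac b{32}\|u\| .$$
It follows that $\int\|Ju\|\le24\nu/\sqrt b$ and $\int\|u\|\le96\nu/b$. Thus $\|w(t)\|\le30\nu/\sqrt b$ and $\|\Xi(t)\|_F\le C\nu^2/b^{3/2}$.

The left sides of (5) are then at most $\sqrt b/80+Cc_1\sqrt b$ and $Cc_1b$. For small $c_1$ both inequalities are strict, so (5) holds for all time.

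The solutions converge as $t\to\infty$, uniformly on the domain. Their limits are therefore holomorphic in the parameters and obey the first two bounds of (2) throughout the domain.

A holomorphic map $F$ bounded by $M$ on a disc of radius $R$ satisfies $\|F(z)-F(0)\|\le2M|z|/R$ and $\|F'(0)\|\le M/R$. Applying this in $s$ gives the last two bounds of (2), for all $(J',w')$ in the domain. Applying it along the line through $0$ and $w$ gives (3). Applying it along $J+zH$ gives (4). ∎

Define the first-layer drift
$$f(A)=\tilde{\mathbb E}\big[\Xi(AX^\top,0)\,X\,1_{\mathcal G}\big].$$
By Lemma C.1 it is defined and smooth where $\sigma_{\min}(A)\ge\kappa/2$.

**Lemma C.2 (average update).**

*(a) $\|Df(A)[H]\|_F\le Cmvb^{-2}\|H\|_F$ for all $H$.*

*(b) If $\|A\|_F\le3\sqrt b$ and $\|w\|\le1/(7da)$, then $\|w\|_J\le7da\|w\|\le1$ on $\mathcal G$, and*
$$\langle w,\tilde{\mathbb E}[\Delta1_{\mathcal G}]\rangle\le-c\|w\|^2/d .$$

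*(c) If $A=\operatorname{diag}(\sqrt{g_j})$ with all $g_j\ge a^2$, then $f(A)$ is diagonal. With $Q=PYP$ and $M_j=\mathbb E\,z_j^\top Qz_j$,*
$$\Big|\frac{2f(A)_{jj}}{\sqrt{g_j}}-M_j\Big|\le\frac{Cm^2}{C_0k_*b^2}.$$
*If the last $d-k$ diagonal entries of $A$ are equal, so are those of $f(A)$.*

*Proof.* (a) Fix $X$ satisfying the conditions in $\mathcal G$, and let $Y_0=\tilde{\mathbb E}[yy^\top1_{\mathcal G}\mid X]$, so that $0\preceq Y_0\preceq Y$. At $w=0$,
$$\tilde{\mathbb E}[\Xi^01_{\mathcal G}\mid X]=JP(Y_0P-\Lambda),\qquad\Lambda=\int_0^\infty e^{-Kt}Y_0e^{-Kt}dt .$$
We have $\|e^{-Kt}\|\le e^{-bt/16}$ and $\|Je^{-Kt}\|\le t^{-1/2}$. Hence
$$\|P\|\le\frac Cb,\qquad\|JP\|\le\frac C{\sqrt b},\qquad\|\Lambda\|\le\frac{C\|Y\|}b,\qquad\|J\Lambda\|\le\frac{C\|Y\|}{\sqrt b}.$$

Let $\partial$ denote the derivative with respect to $J$ in a direction $E$ with $\|E\|_F=1$. Then $\partial K=J^\top E+E^\top J$ and $\partial P=-P(\partial K)P$. Differentiating $K\Lambda+\Lambda K=Y_0$ gives
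$$\partial\Lambda=-\int_0^\infty e^{-Kt}\big((\partial K)\Lambda+\Lambda\,\partial K\big)e^{-Kt}dt .$$
In each term, group the factor $J$ or $J^\top$ with its neighbor $P$, $\Lambda$ or $e^{-Kt}$. This yields
$$\|\partial P\|_F\le Cb^{-3/2},\qquad\|\partial(JP)\|_F\le Cb^{-1},\qquad\|\partial\Lambda\|_F\le C\|Y\|b^{-3/2}.$$

Combining these with (4), the derivative of $J\mapsto\tilde{\mathbb E}[\Xi1_{\mathcal G}\mid X]$ has norm at most $Cb^{-2}Z$ with respect to Frobenius norms, where
$$Z=\|Y\|+\frac{\tilde{\mathbb E}[\nu^4\mid X]}{da^4}.$$
Since $m^2\le da^4$, we have $\|Z\|_{L^2}\le Cv$. So for every matrix $B$,
$$|\langle B,Df(A)[H]\rangle|\le Cb^{-2}\,\mathbb E\big[Z\|BX^\top\|_F\|HX^\top\|_F\big]\le Cmvb^{-2}\|B\|_F\|H\|_F .$$

(b) The bound on $\|w\|_J$ follows from $\|J\|\le6\sqrt{db}$. At $w=0$, replacing $y$ by $-y$ negates $\Delta$, so $\tilde{\mathbb E}[\Delta(J,0)1_{\mathcal G}]=0$. Let $\beta=A^\top w$ and $u=X\beta=J^\top w$. By (3),
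$$\langle w,\tilde{\mathbb E}[\Delta1_{\mathcal G}]\rangle\le-\mathbb E[u^\top Pu\,1_{\mathcal G}]+Cb^{-1/2}\|w\|\,\tilde{\mathbb E}[\omega\|w\|_J].$$
Cauchy–Schwarz gives
$$\big(\mathbb E[\|u\|^21_{\mathcal G}]\big)^2\le\mathbb E[u^\top Pu\,1_{\mathcal G}]\;\mathbb E[u^\top Ku].$$
Here $\mathbb E[\|u\|^21_{\mathcal G}]\ge m\|\beta\|^2/2$, and $\mathbb E\,u^\top Ku\le\mathbb E\|u\|^2\|J\|_F^2\le Cm^2b\|\beta\|^2$. The first term is therefore at most $-c\|\beta\|^2/b$.

Since $\|w\|\le2\|\beta\|/a$, the $L^2$ norm of $\|w\|_J$ is at most $3\sqrt d\|\beta\|$. Also $\|\omega\|_{L^2}\le Cdm/b^2$. The second term is thus at most $C(m/a^4)\|\beta\|^2/b$. It is absorbed by the first, because $m/a^4\le1/C_0$. Finally, $\|\beta\|^2/b\ge\|w\|^2/(4d)$.

(c) Let $O$ be a diagonal sign matrix or a permutation of the last $d-k$ coordinates. The map $(X,\theta)\mapsto(XO^\top,O\theta)$ preserves $y$, the event $\mathcal G$ and the law under $\tilde\mu$. Thus $f(OAO^\top)=Of(A)O^\top$, which proves both structural claims.

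The $j$th row of $J$ is $\sqrt{g_j}\,z_j^\top$. So at $w=0$,
$$(\Xi^0X)_{jj}=\sqrt{g_j}\int_0^\infty\Big(z_j^\top\int_0^tu^0\Big)\big(z_j^\top u^0(t)\big)dt=\frac{\sqrt{g_j}}2(z_j^\top Py)^2,$$
and $\tilde{\mathbb E}(z_j^\top Py)^2=M_j$. Inserting $1_{\mathcal G}$ changes this expectation by at most $Cm^2b^{-2}e^{-cd}$. By (2), the contribution of $\Xi^1$ to $2f(A)_{jj}/\sqrt{g_j}$ is at most
$$\frac{Cdm^{5/2}}{ab^{7/2}}\le\frac{Cm^2}{a^4b^2}.$$
Both errors have the claimed size, since $d$ and $a^4$ are at least $C_0k_*$. ∎

For symmetric matrices $B,B'$, define the bilinear form
$$\mathcal B_j(B,B')=\operatorname{tr}(B)\,z_j^\top B'z_j+\operatorname{tr}(B')\,z_j^\top Bz_j+2z_j^\top BB'z_j .$$
If $B\succeq0$ then $\|Bz\|^2\le\operatorname{tr}(B)\,z^\top Bz$. Cauchy–Schwarz and AM–GM therefore give, for $B,B'\succeq0$,
$$0\le\mathcal B_j(B,B')\le2\operatorname{tr}(B)\,z_j^\top B'z_j+2\operatorname{tr}(B')\,z_j^\top Bz_j .\tag{6}$$
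In particular, $\mathcal B_j(P,\cdot)$ is monotone in the semidefinite order.

**Lemma C.3 (growth rates).** *In the setting of Lemma C.2(c),*
$$M_j=\mathbb E\operatorname{tr}Q+\gamma_jp_j-g_jq_j,\qquad p_j=\tfrac12\mathbb E\,\mathcal B_j(P,P),\quad q_j=\mathbb E\,\mathcal B_j(P,Q).$$

*Proof.* Write $z=z_j$ and $H_l=e_lz^\top+ze_l^\top$. Differentiating in the $l$th coordinate of $z$ gives $\partial_lK=g_jH_l$ and $\partial_lY=\gamma_jH_l$. Hence
$$\partial_lQ=\gamma_jPH_lP-g_j(PH_lQ+QH_lP).$$
Given the other columns, $K$ is almost surely bounded below by a fixed positive definite matrix. So $Qz$ and its derivatives grow polynomially in $z$, and Gaussian integration by parts gives
$$M_j=\mathbb E\operatorname{tr}Q+\mathbb E\sum_le_l^\top(\partial_lQ)z .$$
All terms are integrable by (1). It remains to use the identity $\sum_le_l^\top BH_lB'z=\operatorname{tr}(B)\,z^\top B'z+z^\top BB'z$. ∎

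**Theorem C.4 (mean dynamics).** *Let $d\ge C_0k_*$ and $\kappa^4\ge C_0k_*$. The solution of $\dot{\bar A}=f(\bar A)$, $\bar A(0)=\kappa I$, exists for all $t\ge0$ and has the form*
$$\bar A=\operatorname{diag}(g_1,\dots,g_k,g_0,\dots,g_0)^{1/2}.$$
*Let $h(t)=1+mt/(d^2\kappa^4)$ and $R_j=g_j/g_0$. Then $g_0\ge\kappa^2$ and $g_0^2\asymp\kappa^4h$. For an absolute constant $c_2\in(0,1)$ and $1\le j\le k$,*
$$1\le\min\{h^{cm\gamma_j},\,c_2d\gamma_j/v\}\le R_j\le\min\{h^{Cm\gamma_j},\,4d\gamma_j\}.$$

*Proof.* The form of $\bar A$ follows from Lemma C.2(c). We work in the region
$$\mathcal R=\{g_0\ge\kappa^2,\ \ 1\le R_j\le4d\gamma_j\text{ for }1\le j\le k\}$$
and show that it is invariant. It contains the initial point, because $d\gamma_j\ge d/k_*\ge C_0$. Take $a^2=g_0$, so that $b=dg_0$. In $\mathcal R$, the matrix $G=\bar A^2$ satisfies
$$g_0I\preceq G\preceq4b\Gamma+g_0I,\qquad\operatorname{tr}G\le5b .\tag{7}$$

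*Step 1: estimates in $\mathcal R$.* We have $\operatorname{tr}Q\le\|P\|^2\operatorname{tr}Y$ and $\operatorname{tr}Q\ge\operatorname{tr}P^2\ge m^3/(\operatorname{tr}K)^2$. By (1), (7) and Jensen's inequality, $\mathbb E\operatorname{tr}Q\asymp m/b^2$.

Next we claim
$$\frac{cm^2}{b(b+mg_j)}\le p_j\le\frac{Cm^2}{b^2},\qquad0\le q_j\le\frac{Cm^2v}{b^3}.\tag{8}$$
The upper bounds follow from (1) and (6). For the lower bound, use $m^2\le\operatorname{tr}K\operatorname{tr}P$ and $\|z_j\|^4\le(z_j^\top Kz_j)(z_j^\top Pz_j)$. Cauchy–Schwarz then gives
$$m^4=\big(\mathbb E\,m\|z_j\|^2\big)^2\le p_j\;\mathbb E[\operatorname{tr}(K)\,z_j^\top Kz_j].$$
The $L^2$ norm of $\operatorname{tr}K$ is at most $Cmb$. That of
$$z_j^\top Kz_j=g_j\|z_j\|^4+\sum_{l\ne j}G_{ll}(z_l^\top z_j)^2$$
is at most $Cm(mg_j+b)$. This proves (8).

For $j>k$ the $q_j$ have a common value $q_0$. Average (6) over these indices and use $\sum_{j>k}z_j^\top Bz_j\le\|X\|^2\operatorname{tr}B$ for $B\succeq0$. This gives
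$$g_0q_0\le\frac{4g_0}{d-k}\,\mathbb E\big[\|X\|^2\operatorname{tr}P\operatorname{tr}Q\big]\le\frac{Cm^2}{db^2}.$$
Lemmas C.2(c) and C.3 now yield
$$\frac d{dt}\log g_0=\mathbb E\operatorname{tr}Q+\mathrm{err},\qquad\frac d{dt}\log R_j=\gamma_jp_j-g_jq_j+\mathrm{err},\qquad|\mathrm{err}|\le\frac{Cm^2}{C_0k_*b^2}.\tag{9}$$

*Step 2: growth.* Since $k_*\ge m$, (9) gives $\frac d{dt}\log g_0\asymp m/b^2$. Equivalently, $\frac d{dt}g_0^2\asymp m/d^2$. Hence $g_0^2\asymp\kappa^4h$ and $m/b^2\asymp\dot h/h$.

Suppose $R_j\le c_2d\gamma_j/v$. Then $mg_j\le b$, so $p_j\ge cm^2/b^2$. Also $g_jq_j\le Cc_2\gamma_jm^2/b^2$. Choose $c_2$ small and recall that $1/k_*\le\gamma_j$. Then (9) gives
$$\frac d{dt}\log R_j\ge cm\gamma_j\frac{\dot h}h\qquad\text{whenever }R_j\le c_2d\gamma_j/v.\tag{10}$$
This covers the face $R_j=1$, because $c_2d\gamma_j/v\ge c_2C_0>1$. Everywhere in $\mathcal R$, (8) and (9) also give $\frac d{dt}\log R_j\le Cm\gamma_j\dot h/h$.

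*Step 3: the upper barrier.* Suppose $R_j=4d\gamma_j$, that is, $g_j=4b\gamma_j$. On $\mathcal G$, (7) implies
$$K\preceq4bX\Gamma X^\top+4bI=4bY,\qquad\text{and so}\qquad Q\succeq P/(4b).$$
By the positivity and monotonicity in (6),
$$g_jq_j\ge\gamma_j\,\mathbb E[\mathcal B_j(P,P)1_{\mathcal G}]\ge2\gamma_jp_j-Cm^2b^{-2}e^{-cd}.$$
The last term has the size of the error in (9). Meanwhile (8) gives
$$\gamma_jp_j\ge\frac{c\gamma_jm^2}{(1+4m\gamma_j)b^2}\ge\frac{cm^2}{4k_*b^2}.$$
Thus $\dot R_j<0$ when $C_0$ is large.

The vector field points strictly inward on every face of $\mathcal R$, so $\mathcal R$ is invariant. Step 2 excludes blow-up. Integrating (10) and the matching upper bound gives the estimates on $R_j$. ∎

We have $h(t_*)=d^{C_1/(m\gamma_k)}$. Fix $C_1$ large enough that $h(t_*)^{cm\gamma_k}\ge d$, with $c$ as in Theorem C.4. Then
$$c_2d\gamma_j/v\le R_j(t_*)\le4d\gamma_j .\tag{11}$$
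From now on generic constants may depend on $C_1$.

**Theorem C.5 (finitely many tasks).** *Under the hypotheses of Theorem 5.1, with probability at least $1-\delta-Te^{-cd}$,*
$$\|A_T-\bar A(t_*)\|_F\le\frac{\eta\kappa}{5\sqrt d}.$$

*Proof.* Both cases of the theorem imply $\kappa^4\ge C_0k_*$. Modify Reptile so that it skips samples outside $\mathcal G$. The two processes agree except with probability $Te^{-cd}$, and we analyze the modified one.

Let $a(t)=\sqrt{g_0(t)}$. By Theorem C.4 and $1/\gamma_k\le k_*$, we have $t_*\le N^C\kappa^4$ and $\kappa\le a(t)\le N^C\kappa$ for $t\le t_*$. Put $\varrho=\eta N^{-C'}$. We choose $C'$ large and then $C_2$ larger still. In particular, $\tau\le T^{-1/2}$. Put $\zeta=0$ in case 1 and $\zeta=\kappa^{-4}$ in case 2.

Let $\iota$ be the first index $i\le T$ at which
$$\|A_i-\bar A(i\tau)\|_F>\frac{\eta\kappa}{5\sqrt d}\qquad\text{or}\qquad\kappa\|w_i\|>2\varrho,$$
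with $\iota=\infty$ if there is none. For $i<\iota$ and $a=a(i\tau)$, we have $\sigma_{\min}(A_i)\ge a/2$, $\|A_i\|_F\le3\sqrt b$ and $\|w_i\|\le1/(7da)$. So Lemmas C.1 and C.2(a,b) apply. On $\mathcal G$, (2) and (3) give
$$\|\Delta\|\le\frac C\kappa,\qquad\|\Xi X\|_F\le\frac C{\kappa^3},\qquad\|(\Xi(J,w_i)-\Xi(J,0))X\|_F\le\frac{C\sqrt d\,\varrho}{\kappa^3}.\tag{12}$$

Given $(X,\xi)$, the terms $\Delta^0$ and $\Xi^0$ are polynomials of degree at most two in $\theta$. Their means under $\mu$ and $\tilde\mu$ therefore agree. Bounding the remainders by (2), we obtain in both cases
$$\|(\mathbb E-\tilde{\mathbb E})[\Delta1_{\mathcal G}]\|\le\frac{C\zeta}\kappa,\qquad\|(\mathbb E-\tilde{\mathbb E})[\Xi X1_{\mathcal G}]\|_F\le\frac{C\zeta}{\kappa^3}.\tag{13}$$

*Step 1: the head stays small.* Let $Z_i=\kappa^2\|w_i\|^2$. Before $\iota$, its increments are at most $C\tau\varrho$ in absolute value. If also $Z_i\ge\varrho^2$, then Lemma C.2(b), (12) and (13) bound its conditional mean increment by
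$$-2c\tau\varrho^2/d+C\tau\varrho\zeta+C\tau^2\le-c\tau\varrho^2/d .$$
The last inequality holds because $C_2$ is large.

Suppose $Z_\iota>4\varrho^2$. Consider the final stretch of indices up to $\iota$ on which $Z_i\ge\varrho^2$, and let $\ell$ be its number of steps. It begins with $Z_i\le3\varrho^2$. The centered increments over this stretch therefore sum to at least $\varrho^2(1+c\tau\ell/d)$.

For a fixed starting index and length, apply Azuma's inequality to the centered increments stopped at $\iota$. The probability of such a sum is at most
$$\exp\Big(-\frac{\varrho^2(1+c\tau\ell/d)^2}{C\ell\tau^2}\Big)\le\exp\Big(-\frac{c\varrho^2}{d\tau}\Big)\le\exp(-cT^{1/4}).$$
There are at most $T^2$ stretches, so the total probability is at most $\delta/2$.

*Step 2: the first layer follows the mean dynamics.* By Lemma C.2(a), on the Frobenius ball of radius $\kappa/2$ around $\bar A(t)$, the map $f$ has Lipschitz constant
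$$\lambda(t)=Cv\,\dot h(t)/h(t).$$
This function is decreasing and bounded by $C$. Hence
$$\sum_{i<T}\tau\lambda(i\tau)\le C+Cv\log h(t_*)\le C\log N .\tag{14}$$

For $i\le\min\{\iota,T\}$, write
$$A_i-\bar A(i\tau)=\tau\sum_{l<i}\big[f(A_l)-f(\bar A(l\tau))\big]+\mathcal M_i+\mathcal D_i .$$
Here $\mathcal M_i$ is the martingale of centered first-layer updates, stopped at $\iota$. By (12) and Doob's inequality, with probability at least $1-\delta/2$,
$$\max_i\|\mathcal M_i\|_F\le C\kappa^{-3}\tau\sqrt{T/\delta}\le\kappa N^C\sqrt{\tau/\delta}.$$

The term $\mathcal D_i$ collects three errors per step:

- the effect of $w_l\ne0$, which is at most $C\tau\sqrt d\,\varrho\kappa^{-3}$ by (12);
- the change from $\mu$ to $\tilde\mu$, which is at most $C\tau\zeta\kappa^{-3}$ by (13);
- the Euler error of the ODE, which is at most $C\tau^2\kappa^{-3}$ since $\|f\|_F\le C\kappa^{-3}$ and $\lambda\le C$.

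Thus $\|\mathcal D_i\|_F\le\kappa N^C(\varrho+\zeta+\tau)$. The discrete Gronwall inequality and (14) give
$$\|A_i-\bar A(i\tau)\|_F\le\kappa N^C\big(\varrho+\zeta+\sqrt{\tau/\delta}\big).$$
The exponent $C$ does not depend on $C'$ or $C_2$. Our choice of these two constants makes the right side at most $\eta\kappa/(5\sqrt d)$.

Outside the exceptional events of the two steps, neither stopping condition occurs. ∎

### C.3 Fine-tuning both layers

**Lemma C.6.** *Let $\bar G=\bar G_U\oplus g_0I_V$, where $g_0\ge1$ and*
$$gI\preceq\bar G_U\preceq4dg_0I,\qquad g=c_2dg_0/k_* .$$
*Suppose $\|A_T^\top A_T-\bar G\|\le\eta g_0$. Let $n\ge3k$ and $L=\log(n/k)$ satisfy $k_*L\le c\min\{n,d\}$, and set $t_0=4L/g$. For every $\theta\in U$ with $\|\theta\|\le1$, the predictor $\beta$ returned by $\mathtt{GF}^{t_0}(S;(A_T,0))$ on $S\sim\rho_\theta^n$ satisfies*
$$\big(\mathbb E\|\beta-\theta\|^2\big)^{1/2}\le\sqrt{\frac k{n-k-1}}+\frac{Ck_*L}{\sqrt{n\min\{n,d\}}}+\eta .$$

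*Proof.* Now $X$ has $n$ rows, and subscripts $U,V$ denote coordinate blocks. Put
$$\hat\Sigma=X^\top X/n,\qquad G=A^\top A,\qquad\beta=A^\top w,\qquad e=X^\top(y-X\beta)/n .$$
The flow is $\dot w=Ae$ and $\dot A=we^\top$. Hence
$$\dot\beta=(G+\|w\|^2I)e,\qquad\dot G=\beta e^\top+e\beta^\top,\qquad\dot e=-\hat\Sigma\dot\beta .\tag{15}$$
Let $\alpha=g_0t_0=4k_*L/(c_2d)$. Then $t_0\le\alpha$, and the hypothesis on $n$ makes $\alpha(1+d/n)$ as small a constant as we need.

The event
$$\mathcal H=\big\{\tfrac12I\preceq\hat\Sigma_{UU}\preceq2I,\ \ \|\hat\Sigma\|\le C(1+d/n),\ \ \|y\|^2\le4n\big\}$$
has probability at least $1-Ce^{-cn}$. Let $\Pi$ project onto the span of $y$ and the columns of $X_U$, and set $\phi=\|X_V^\top\Pi\|/\sqrt n$. The projection has rank at most $k+1$ and is independent of $X_V$, so $\|\phi\|_{L^4}\le C\sqrt{d/n}$. On $\mathcal H$ we have $\|\hat\Sigma_{VU}\|\le\sqrt2\phi$.

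Steps 1 to 3 take place on $\mathcal H$, for $t\le t_0$.

*Step 1: a priori bounds.* Let $\ell_0=\|y\|^2/(2n)$. The energy identity for gradient flow and Cauchy–Schwarz give, for every sample,
$$\|A-A_T\|_F^2+\|w\|^2\le t_0\ell_0 .\tag{16}$$
Since $g\ge c_2C_0g_0$, it follows that
$$G_{UU}\succeq\tfrac g2I,\qquad\|G_{VV}\|+\|w\|^2\le Cg_0,\qquad\|\beta_V\|^2\le C\alpha .$$
The loss decreases, so $\|y-X\beta\|\le2\sqrt n$ and $\|e_U\|\le3$. Also $\|X_V\beta_V\|^2\le Cn\alpha\|\hat\Sigma\|\le n$. Therefore $\|y-X_U\beta_U\|\le3\sqrt n$ and $\|\beta_U\|\le C$.

*Step 2: the complement moves little.* Taking suprema over $[0,t_0]$, define
$$\psi=\sup\|e_V\|,\qquad D=t_0\sup\|G_{VU}\|,\qquad B=t_0\sup\|\dot\beta_V\|\ \ge\ \sup\|\beta_V\| .$$
We have $e_V=X_V^\top\Pi(y-X_U\beta_U)/n-\hat\Sigma_{VV}\beta_V$. Together with (15) and Step 1, this gives
$$\psi\le3\phi+\|\hat\Sigma\|B,\qquad D\le\alpha\eta+C\alpha^2(B+\psi),\qquad B\le C\alpha\psi+3D .$$
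Substitution gives $B\le C\alpha(\phi+\eta)+C\alpha(\|\hat\Sigma\|+\alpha)B$, and the last coefficient is at most $1/2$. Hence
$$B+D\le C\alpha(\phi+\eta),\qquad\psi\le C(\phi+\eta).\tag{17}$$

*Step 3: the task subspace reaches least squares.* Let $s^2=e_U^\top\hat\Sigma_{UU}^{-1}e_U$. By (15),
$$s\dot s=-e_U^\top(G_{UU}+\|w\|^2I)e_U-e_U^\top G_{UV}e_V-e_U^\top\hat\Sigma_{UU}^{-1}\hat\Sigma_{UV}\dot\beta_V\le-\frac g4s^2+\frac{Cs}{t_0}(D\psi+\phi B).$$
Since $gt_0/4=L\ge1$, integrating and using (17) gives
$$s(t_0)\le Ck/n+C\alpha(\phi+\eta)^2 .$$
Let $\hat\theta=\hat\Sigma_{UU}^{-1}X_U^\top y/n\in U$ be the least-squares estimator on $U$. Then $\hat\theta-\beta_U=\hat\Sigma_{UU}^{-1}(e_U+\hat\Sigma_{UV}\beta_V)$. So at time $t_0$,
$$\|\beta-\hat\theta\|\le C(s+\phi B+B)\le C\big(k/n+\alpha(\phi+\phi^2+\eta)\big).$$

*Step 4: expectations.* The moment bound on $\phi$ and the inequality $C\alpha\le1$ give
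$$\big\|(\beta-\hat\theta)1_{\mathcal H}\big\|_{L^2}\le Ck_*L\Big(\frac1{\sqrt{nd}}+\frac1n\Big)+\eta .$$
Outside $\mathcal H$, use (16) and $\|A_T\|^2t_0\le5d\alpha\le Cn$ to get $\|\beta-\theta\|\le C\sqrt n(1+\ell_0)$. Thus
$$\big\|(\beta-\theta)1_{\mathcal H^c}\big\|_{L^2}\le C\sqrt n\,e^{-cn}\le C/n .$$
Finally, the mean of the inverse Wishart distribution gives
$$\mathbb E\|\hat\theta-\theta\|^2=\mathbb E\operatorname{tr}(X_U^\top X_U)^{-1}=\frac k{n-k-1}.$$
The triangle inequality in $L^2$ completes the proof. ∎

### C.4 Proof of main results

**Proof of Theorem 5.3.** Take the event of Theorem C.5 and $\bar G=\bar A(t_*)^2$. The eigenvalue bounds are (11). Since $\|\bar A(t_*)\|\le2\sqrt{dg_0}$ and $\kappa\le\sqrt{g_0}$,
$$\|A_T^\top A_T-\bar G\|\le\frac{\eta\kappa}{5\sqrt d}\big(4\sqrt{dg_0}+\kappa\big)\le\eta g_0 .\qquad∎$$

**Proof of Theorem 5.1.** On the same event, (11) gives $g_j\ge c_2dg_0/k_*$ for $1\le j\le k$, and $g_0\ge\kappa^2\ge1$. So Lemma C.6 applies to every admissible $n$ and every $\theta\in U$ with $\|\theta\|\le1$. Square its bound, average over $\mu$, and undo the normalization $r=1$. ∎

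**Proof of Corollary 5.2.** Let $r=1$ and $n=\lceil C'k/\epsilon\rceil$ for a large constant $C'$. Then $L=\log(n/k)\le\sqrt{n/k}$. When $d/k$ is large we also have $L\le\log(2C')+\sqrt{d/k}\le2\sqrt{d/k}$. Since $k_*=O(k)$, it follows that
$$k_*L=O\big(\sqrt{k\min\{n,d\}}\big).$$
This is at most $c\min\{n,d\}$ once $C'$ and $d/k$ are large. Theorem 5.1 then gives $\sqrt{\mathcal E_n}\le O(\sqrt{k/n})+\sqrt\epsilon/2\le\sqrt\epsilon$. The bound on $T$ follows from $N=d^{O(1+k/m)}$. ∎

**Proof of Theorem 7.1.** This is the bound $R_j\le h^{Cm\gamma_j}$ of Theorem C.4, written without the normalization $r=1$. ∎
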